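\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath, amssymb, amsthm, natbib, dsfont, microtype}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\ind}{\mathds{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\bFDR}{\mathrm{bFDR}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Boundary FDR Bounds\\ for Density-Compound p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density-compound p-values have null densities that are bounded by one only on
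average. \citet{zhu2026} showed that, under independence, the support-line (SL)
procedure at level $\alpha$ then has boundary false discovery rate (bFDR) at
most $\alpha/(1-\gamma)$, where $\gamma$ is the largest probability that a null
p-value is at most $\alpha$. We give a short, self-contained proof of their
theorem, including its refinement by an exceptional set of nulls. The proof
appends an independent duplicate of a null p-value to the sample and exchanges it
with the original. It needs neither a leave-one-out stability lemma nor a
reduction to the known result for uniform p-values. The same exchange proves
their post-hoc and pooled permutation bounds, with a sharper data-dependent
correction.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $m$ hypotheses are tested using p-values
$P=(P_1,\ldots,P_m)\in[0,1]^m$, and that the true nulls are indexed by a
nonempty set $\Nn_0$. Compound p-values \citep{armstrong2022,ignatiadis2025}
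need only be valid on average over $\Nn_0$, which allows null distributions to
be pooled across tests. \citet{zhu2026} place the average condition on the null
densities. We fix a level $\alpha\in(0,1)$ throughout, and need their condition
only on $[0,\alpha]$.

\begin{definition}[Density-compound p-values]
The p-values are density-compound if the law of each null $P_i$, restricted to
$[0,\alpha]$, has a Lebesgue density $f_0^{(i)}$, and
\begin{equation}\label{eq:density}
    \sum_{i\in\Nn_0}f_0^{(i)}(t)\leq m
    \qquad\text{for almost every }t\in[0,\alpha].
\end{equation}
\end{definition}

\paragraph{The SL procedure and its boundary FDR.}
Put $c:=\alpha/m$. Sort the p-values as $P_{\sigma(1)}\leq\cdots\leq
P_{\sigma(m)}$, with any rule for ties, and set $\sigma(0):=0$ and $P_0:=0$. The
SL procedure of \citet{soloff2024} rejects the $R$ smallest p-values, where $R$
is the largest $k\in\{0,\ldots,m\}$ that maximizes $ck-P_{\sigma(k)}$. Its
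boundary index is $I:=\sigma(R)$, its threshold is $\hat\tau:=P_I$, and its
boundary FDR \citep{xiang2026} is
$$
    \bFDR:=\PP(I\in\Nn_0).
$$
For independent p-values with uniform nulls, $\bFDR=\alpha|\Nn_0|/m$
\citep{soloff2024,xiang2026}. The main theorem of \citet{zhu2026} replaces
uniformity by \eqref{eq:density} and gives $\bFDR\leq\alpha/(1-\gamma)$, where
$\gamma=\max_{i\in\Nn_0}\PP(P_i\leq\alpha)$.

\paragraph{The leave-one-out proof.}
To our knowledge, the original proof is the only one available. It adapts the
argument of \citet{barber2026} for the Benjamini--Hochberg procedure; see also
\citet{dohler2018}. One deletes a null $P_i$ and considers the values at which it
would be the boundary. A stability lemma shows that, when $P_i$ exceeds a suitable
leave-one-out threshold, this set of values agrees with one defined by a truncated
SL procedure on $m+1$ points \citep[Lemma~B.4]{zhu2026}. A second lemma bounds the
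measure of the latter set, by conditioning and rescaling until Lemma~2 of
\citet{soloff2024} applies \citep[Lemma~B.3]{zhu2026}.

\paragraph{Duplicating a null p-value.}
Our proof duplicates $P_i$ instead. For a list $x$ of any finite length with
entries in $[0,1]$, define
\begin{equation}\label{eq:tau}
    G_x(s):=c\cdot\#\{j:x_j\leq s\}-s\quad(0\leq s\leq\alpha),
    \qquad
    \tau(x):=\text{the largest maximizer of }G_x,
\end{equation}
so that $\hat\tau=\tau(P)$. Let $P_i'$ have the law of $P_i$ and be independent
of $P$. Then
\begin{equation}\label{eq:idea}
    (1-\gamma)\,\PP\big(\tau(P)=P_i\big)
    \;\leq\;\PP\big(\tau(P,P_i')=P_i\big)
    \;=\;\PP\big(\tau(P,P_i')=P_i'\big),
\end{equation}
because $\tau$ ignores entries above $\alpha$ and treats $P_i$ and $P_i'$
symmetrically. The last event says that $P_i'$ lies in $\{t:\tau(P,t)=t\}$. This
set does not depend on $i$. It has length at most $c$, since $G_P$ has slope $-1$
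and maps it one-to-one into an interval of length $c$. By \eqref{eq:density}, the
right-hand sides of \eqref{eq:idea} therefore sum to at most $mc=\alpha$, which is
the theorem.

Section~\ref{subsec:continuous} states the main theorem in full
(Theorem~\ref{thm:main}), together with a sharpened post-hoc version
(Theorem~\ref{thm:posthoc}). Sections~\ref{subsec:weighted}
and~\ref{subsec:discrete} cover weighted and discrete p-values. All proofs are in
Appendix~\ref{sec:proofs}, and none relies on an outside result about multiple
testing.

\section{bFDR Guarantees for the SL Procedure}\label{sec:results}
Write $P_{-i}=(P_j)_{j\neq i}$. In place of mutual independence, we use only the
weaker assumption that
\begin{equation}\label{eq:indep}
    P_i\text{ is independent of }P_{-i}\text{ for every }i\in\Nn_0.
\end{equation}
Let $F_0^{(i)}$ be the CDF of a null $P_i$. For $S\subseteq\Nn_0$, let
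$\gamma_S(t):=\max_{i\in S}F_0^{(i)}(t)$. By convention,
$\gamma_\varnothing:=0$ and $\alpha/0:=\infty$.

\subsection{bFDR for Continuous p-values}\label{subsec:continuous}
We begin with the main theorem, which allows a set $\Bb$ of nulls to be left out
of the maximum at a cost of $\alpha$ each.

\begin{theorem}[{\citealp[Theorem~3.4]{zhu2026}}]\label{thm:main}
For density-compound p-values satisfying \eqref{eq:indep},
$$
    \bFDR\leq
    \min_{\Bb\subseteq\Nn_0}
    \left\{|\Bb|\alpha+\frac{\alpha}{1-\gamma_{\Nn_0\setminus\Bb}(\alpha)}\right\}
    \leq\frac{\alpha}{1-\gamma_{\Nn_0}(\alpha)}.
$$
\end{theorem}

The post-hoc bound of \citet[Theorem~3.5]{zhu2026} evaluates $\gamma_{\Nn_0}$ at
the data-dependent point
$$
    \hat\alpha_-:=\max_{i\in\Nn_0}\,\sup_{u,t\in[0,1]}\tau(P_{-i},u,t)\leq\alpha.
$$
They write $\tau(P_{-i},u,t)$ as the SL threshold for $m+1$ points at level
$\alpha(m+1)/m$, restricted to candidates at most $\alpha$;
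Appendix~\ref{subsec:notation} checks that the two descriptions agree. Because our
duplicate is independent of the whole sample, we can use a point that involves no
deletion, namely the last one at which the SL objective is within $c$ of its
maximum:
\begin{equation}\label{eq:rho}
    \hat\rho:=\max\big\{s\in[0,\alpha]:G_P(s)\geq\max G_P-c\big\}.
\end{equation}

\begin{theorem}[Post-hoc bFDR bound]\label{thm:posthoc}
For every $P$, we have $\hat\tau\leq\hat\rho\leq\hat\alpha_-$. For
density-compound p-values satisfying \eqref{eq:indep},
\begin{equation}\label{eq:window}
    \sum_{i\in\Nn_0}
    \EE\Big[\big(1-F_0^{(i)}(\hat\rho)+F_0^{(i)}(\hat\tau)\big)\ind\{I=i\}\Big]
    \leq\alpha.
\end{equation}
In particular,
$\EE\big[(1-\gamma_{\Nn_0}(\hat\alpha_-))\ind\{I\in\Nn_0\}\big]\leq\alpha$.
\end{theorem}

The last assertion is their Theorem~3.5. Inequality \eqref{eq:window} is sharper:
its correction is the null mass of the window $(\hat\tau,\hat\rho]$, rather than
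that of the whole interval $[0,\hat\alpha_-]$.

\begin{remark}[Comparison with earlier arguments]
Our proof shares two ideas with the earlier ones. The factor $1-\gamma$ arises
from a p-value that lies above $\alpha$ and so has no effect, as in
\citet{barber2026}, and the set $\{t:\tau(P,t)=t\}$ is the one measured by
\citet{zhu2026}. The difference is that the p-value required to have no effect is
now the fresh one. This requirement may then depend on all of $P$, and no
leave-one-out sets or thresholds have to be compared.

The bound on the length of the set (Lemma~\ref{lem:length}) is a version of
Lemma~2 of \citet{soloff2024}, who prove it by differentiating the optimal value
of the SL objective. We obtain it from the description \eqref{eq:record}, a form
of which appears in \citet{xiang2026}. Adding one point and exchanging it with a
sample point is a classical device, found in the convex hull identity of
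\citet{efron1965} and the sampling lemma of \citet{gartner2001}. For knockoffs,
\citet{soloff2026} similarly proves bFDR control by a sign flip followed by a
deterministic bound.
\end{remark}

\subsection{bFDR for Weighted p-values}\label{subsec:weighted}
Weighting bounds each null density separately, so the length bound suffices
without any duplication.

\begin{theorem}[{\citealp[Theorem~3.1]{zhu2026}}]\label{thm:weighted}
Let $U_1,\ldots,U_m\in[0,1]$ be independent, with $U_i$ uniform for $i\in\Nn_0$,
and let $E\in[0,\infty]^m$ be a random vector independent of $(U_1,\ldots,U_m)$.
For $P_i=(U_i/E_i)\wedge1$, with $0/0:=0$,
$$
    \bFDR\leq\frac{\alpha}{m}\sum_{i\in\Nn_0}\EE[E_i].
$$
This is at most $\alpha$ for compound e-values, that is, when
$\sum_{i\in\Nn_0}\EE[E_i]\leq m$.
\end{theorem}

\subsection{bFDR for Discrete p-values}\label{subsec:discrete}
Now let all p-values lie in the grid $\Gg_L:=\{1/L,2/L,\ldots,1\}$. They are
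called discrete density-compound if
\begin{equation}\label{eq:discrete}
    \sum_{i\in\Nn_0}\PP(P_i=t)\leq\frac mL\qquad\text{for every }t\in\Gg_L.
\end{equation}
In the absence of ties, discreteness adds no error term.

\begin{theorem}[Post-hoc bFDR bound on a grid]\label{thm:discrete}
For discrete density-compound p-values satisfying \eqref{eq:indep},
$$
    \EE\big[(1-\gamma_{\Nn_0}(\hat\rho))\ind\{I\in\Nn_0\}\big]\leq
    \begin{cases}
        \alpha & \text{if $P_1,\ldots,P_m$ are almost surely distinct},\\
        \alpha+m^2/L & \text{in general}.
    \end{cases}
$$
\end{theorem}

Since $\hat\rho\leq\alpha$, the second case implies Proposition~3.10 of
\citet{zhu2026}, which has $m(m+1)/L$ in place of $m^2/L$.

The first case applies to pooled permutation tests. Let $Z_1,\ldots,Z_m\in\RR^n$
be independent, with the entries of $Z_i$ exchangeable for $i\in\Nn_0$. Write
$Z_i^\pi$ for $Z_i$ rearranged by a permutation $\pi$, and let $T_i$ be a test
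statistic. Assume, for a fixed $B$, that almost surely the $n!$ values
$T_i(Z_i^\pi)$ consist of $B$ distinct numbers repeated equally often, and that no
number occurs for two different $i$. Set
\begin{equation}\label{eq:perm}
    P_i:=\frac1{m\,n!}\sum_{j=1}^m\sum_\pi\ind\{T_j(Z_j^\pi)\geq T_i(Z_i)\}.
\end{equation}
Let $\Ff$ be generated by the sorted versions of $Z_1,\ldots,Z_m$, and put
$\gamma^{\Ff}(t):=\max_{i\in\Nn_0}\PP(P_i\leq t\mid\Ff)$.

\begin{corollary}[Pooled permutation p-values]\label{cor:perm}
The p-values \eqref{eq:perm} satisfy
$$
    \EE\big[(1-\gamma^{\Ff}(\hat\rho))\ind\{I\in\Nn_0\}\,\big|\,\Ff\big]\leq\alpha.
$$
\end{corollary}

As $\hat\rho\leq\hat\alpha_-$, this implies Theorem~3.11 of \citet{zhu2026}.

\section{Discussion}\label{sec:discussion}
The bounds above rest on two facts: an appended point becomes the SL threshold
only on a set of length at most $\alpha/m$, and a null p-value is exchangeable
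with its duplicate. They also explain the inflation over $\alpha$, which
\eqref{eq:window} bounds by the chance that the boundary is null and its duplicate
falls in $(\hat\tau,\hat\rho]$. We have not revisited the lower bounds or the
asymptotic local FDR result of \citet{zhu2026}, which have separate proofs.

\paragraph{Dependence.}
The exchange relies on \eqref{eq:indep}. Positive regression dependence cannot
take its place, since \citet{li2027} show that the bFDR can then approach one even
with uniform nulls. It would be useful to know whether an approximate exchange
gives informative bounds under weak dependence.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Notation}\label{subsec:notation}
The function $G_x$ in \eqref{eq:tau} is right-continuous, jumps upward at the
entries of $x$, and has slope $-1$ elsewhere. It is thus upper semicontinuous, so
$\tau(x)$ and $\hat\rho$ exist. Write $x_{(k)}$ for the order statistics of $x$,
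with $x_{(0)}:=0$. The maximizers of $G_x$ are exactly the points $x_{(k)}$ for
which $k$ maximizes $ck-x_{(k)}$ subject to $x_{(k)}\leq\alpha$. Hence $\tau$ is a
symmetric Borel function, equal to the SL threshold with slope $c$ and candidates
at most $\alpha$. For $x=P$ the constraint can be dropped, because
$P_{\sigma(k)}>\alpha$ makes $ck-P_{\sigma(k)}$ negative. So $\hat\tau=\tau(P)$,
and $I=i$ implies $\tau(P)=P_i$.

We write $\mu$ for Lebesgue measure and set
$$
    A(x):=\{t:\tau(x,t)=t\}\subseteq[0,\alpha].
$$
For each $i\in\Nn_0$, the duplicate $P_i'$ has the law of $P_i$ and is independent
of $P$.

\subsection{Technical Lemmas}

\begin{lemma}[Length bound]\label{lem:length}
For every finite list $x$, we have $\mu(A(x))\leq c$.
\end{lemma}

\begin{proof}
Let $M=\max G_x$. Appending $t\in[0,\alpha]$ to $x$ raises $G_x$ by $c$ on
$[t,\alpha]$ and changes nothing else. Hence $t\in A(x)$ if and only if
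\begin{equation}\label{eq:record}
    G_x(t)\geq M-c
    \qquad\text{and}\qquad
    G_x(t)>G_x(s)\ \text{ for all }s\in(t,\alpha].
\end{equation}
By the first condition, $G_x$ maps $A(x)$ into $[M-c,M]$. By the second, it is
injective on $A(x)$. Partition $[0,\alpha]$ into finitely many intervals $J$ on
which $G_x(s)=\mathrm{const}-s$. The images $G_x(A(x)\cap J)$ are disjoint subsets
of $[M-c,M]$ with measures $\mu(A(x)\cap J)$, so these measures sum to at
most~$c$.
\end{proof}

\begin{lemma}[Duplication]\label{lem:duplicate}
Under \eqref{eq:density} and \eqref{eq:indep}, we have
$\sum_{i\in\Nn_0}\PP\big(\tau(P,P_i')=P_i\big)\leq\alpha$.
\end{lemma}

\begin{proof}
By \eqref{eq:indep}, exchanging $P_i$ and $P_i'$ preserves the joint law of
$(P,P_i')$. It also preserves the value of $\tau(P,P_i')$. Therefore
\begin{equation}\label{eq:swap}
    \PP\big(\tau(P,P_i')=P_i\big)
    =\PP\big(\tau(P,P_i')=P_i'\big)
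    =\PP\big(P_i'\in A(P)\big).
\end{equation}
Condition on $P$, then use \eqref{eq:density} and Lemma~\ref{lem:length}:
\begin{equation*}
    \sum_{i\in\Nn_0}\PP\big(P_i'\in A(P)\big)
    =\EE\bigg[\int_{A(P)}\sum_{i\in\Nn_0}f_0^{(i)}(t)\,dt\bigg]
    \leq mc=\alpha.\qedhere
\end{equation*}
\end{proof}

\subsection{Proofs of the Main Theorem and Its Post-hoc Version}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\Bb\subseteq\Nn_0$ and put $\gamma=\gamma_{\Nn_0\setminus\Bb}(\alpha)$. We may
assume $\gamma<1$. For $i\in\Bb$, the density of $P_i$ on $[0,\alpha]$ is at most
$m$, so \eqref{eq:indep} and Lemma~\ref{lem:length} give
\begin{equation}\label{eq:single}
    \PP(I=i)\leq\PP\big(P_i\in A(P_{-i})\big)\leq mc=\alpha.
\end{equation}
For $i\in\Nn_0\setminus\Bb$, since $\tau$ ignores entries above $\alpha$,
$$
    (1-\gamma)\,\PP(I=i)
    \leq\PP\big(\tau(P)=P_i,\ P_i'>\alpha\big)
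    \leq\PP\big(\tau(P,P_i')=P_i\big).
$$
Summing and applying Lemma~\ref{lem:duplicate} yields
$\bFDR\leq|\Bb|\alpha+\alpha/(1-\gamma)$. The choice $\Bb=\varnothing$ gives the
second inequality of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:posthoc}]
By \eqref{eq:rho}, we have $\hat\tau\leq\hat\rho$, and $t=\hat\rho$ satisfies
\eqref{eq:record} with $x=P$. Thus
$\hat\rho=\tau(P_{-i},P_i,\hat\rho)\leq\hat\alpha_-$, using any $i\in\Nn_0$. Next,
\begin{equation}\label{eq:unchanged}
    \tau(P,t)=\tau(P)\qquad\text{whenever }t\notin(\hat\tau,\hat\rho].
\end{equation}
Indeed, appending $t\leq\hat\tau$ raises $G_P$ by $c$ on all of
$[\hat\tau,\alpha]$ and by at most $c$ elsewhere. Appending $t>\hat\rho$ raises
only values that remain strictly below $\max G_P$. Conditioning on $P$, we
conclude that the $i$th term of \eqref{eq:window} is at most
$$
    \PP\big(\tau(P)=P_i,\ P_i'\notin(\hat\tau,\hat\rho]\big)
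    \leq\PP\big(\tau(P,P_i')=P_i\big).
$$
Lemma~\ref{lem:duplicate} now gives \eqref{eq:window}. The last assertion follows
from $F_0^{(i)}(\hat\rho)\leq\gamma_{\Nn_0}(\hat\alpha_-)$.
\end{proof}

\subsection{Proofs for Weighted and Discrete p-values}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
We may assume that each null $E_i$ is almost surely finite. Given $E$, the
p-values are independent and, as $\alpha<1$, a null $P_i$ has density at most
$E_i$ on $[0,\alpha]$. The argument for \eqref{eq:single} gives
$\PP(I=i\mid E)\leq cE_i$. Take expectations and sum over $i\in\Nn_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
As in \citet{zhu2026}, we count the unoccupied grid points of $A(P)$. Let
$$
    D:=\big(A(P)\cap\Gg_L\big)\setminus\{P_1,\ldots,P_m\}.
$$
For $t\in D$, the cell $(t-1/L,t]$ contains no p-value, so $G_P$ is strictly
decreasing on it. Both conditions in \eqref{eq:record} therefore pass from $t$ to
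the whole cell. These cells are disjoint subsets of $A(P)$, so
Lemma~\ref{lem:length} gives $|D|\leq cL$, and hence $|A(P)\cap\Gg_L|\leq cL+m$.
By \eqref{eq:discrete},
\begin{equation}\label{eq:counts}
    \sum_{i\in\Nn_0}\PP(P_i'\in D)\leq\alpha,
    \qquad
    \sum_{i\in\Nn_0}\PP\big(P_i'\in A(P)\big)\leq\alpha+\frac{m^2}{L}.
\end{equation}

Let $C_i:=\{\tau(P)=P_i,\ P_i'>\hat\rho\}$. Conditioning on $P$ shows that the
expectation in the theorem is at most $\sum_{i\in\Nn_0}\PP(C_i)$. Neither
\eqref{eq:swap} nor \eqref{eq:unchanged} used densities. Thus $\tau(P,P_i')=P_i$ on
$C_i$, and $\PP(C_i)\leq\PP(P_i'\in A(P))$. If the p-values are distinct, then on
$C_i$ the value $P_i$ also differs from every other entry of $(P,P_i')$, because
$P_i'>\hat\rho\geq P_i$. Exchanging $P_i$ and $P_i'$ then gives
$\PP(C_i)\leq\PP(P_i'\in D)$. Both bounds follow from \eqref{eq:counts}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perm}]
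Condition on $\Ff$. The $Z_i$ remain independent, the $L:=mB$ distinct pooled
values are fixed, and $LP_i$ is the rank of $T_i(Z_i)$ among them, counted from the
top. So the $P_i$ are independent and lie in disjoint $B$-element subsets of
$\Gg_L$; in particular, they are distinct. A null $Z_i$ is a uniformly random
rearrangement of its entries, so $P_i$ is uniform on its subset. Each grid point
thus has total null mass at most $1/B=m/L$, and the first case of
Theorem~\ref{thm:discrete} applies.
\end{proof}

\end{document}
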